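# SHARP LIMITS OF THE TWO-DIMENSIONAL MODEL IN OPTIMAL CONTROL WITH NONLOCAL RADIATION INTERFACE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal control of conductive-radiative heat transfer in a closed crucible of length $2L$ with the two-dimensional problem on its cross-section. The cavity is convex, the conductivity is constant in each phase, and the controls obey box constraints. The error of the two-dimensional state equation has an explicit leading term of order $L^{-3}$. If the cavity section is a polygon with at least four vertices and the two-dimensional radiosity satisfies a moment condition, no admissible heating of the ends removes this term. In particular, the exponential spatial turnpike property fails. Optimal solutions attain the order $L^{-3}$ if the tracking residuals are small relative to the Tikhonov parameter. Without this restriction the reduction can fail altogether: for black walls and suitable axially constant data, the optimal value per unit length stays strictly below the two-dimensional one as $L\to\infty$.

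**Key words.** Optimal control, nonlocal interface conditions, dimension reduction, turnpike property, symmetry breaking

**AMS subject classifications.** 49K20, 35J65, 35B40, 80M50

## 1. Introduction

In sublimation growth, a crucible $\Omega_s$ is heated to produce a prescribed temperature gradient $z$ in an enclosed gas cavity $\Omega_g$. Meyer, Philip and Tröltzsch [12] modeled this task by

$$
\text{(P)}\quad
\begin{aligned}
&\text{minimize}\quad J(y,u)=\tfrac12\int_{\Omega_g}|\nabla y-z|^2+\tfrac\nu2\int_{\Omega_s}u^2\quad\text{subject to } u_a\le u\le u_b,\\
&-\kappa_s\Delta y=u\ \text{ in }\Omega_s,\qquad -\kappa_g\Delta y=0\ \text{ in }\Omega_g,\\
&\kappa_g(\partial_ny)_g-\kappa_s(\partial_ny)_s=G(\sigma|y|^3y)\ \text{ on }\Gamma_r=\partial\Omega_g,\\
&\kappa_s\partial_{n_0}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4\ \text{ on the outer boundary }\Gamma_0 .
\end{aligned}
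$$

Here $n$ points into the gas, and the nonlocal operator $G$ describes diffuse-gray radiation. The theory in [12] is three-dimensional, whereas the computations use the two-dimensional radiation kernel in a square cavity. That kernel describes an infinitely long crucible in which nothing depends on the axial variable. We ask how far two-dimensional solutions carry over to a crucible of finite length $2L$. For convex cavities and constant $\kappa_s,\kappa_g$, there are three answers.

1. The error is at least of order $L^{-3}$, however the ends are heated within fixed bounds, if the cavity section is a polygon with at least four vertices and a moment condition holds (Theorem 6.2). Cancelling the leading term would require a projective vector field tangent to the polygon.
2. Optimal solutions converge with this order if their tracking residuals are small compared with $\nu$, in particular if $\nu$ is large (Theorem 7.1).
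3. For black polygonal cavities and every $\nu>0$, there are axially constant $z$ and $u_b$ for which not even the optimal values per unit length converge to the two-dimensional one (Theorem 8.1).

The analysis of (P) rests on work of Laitinen and Tiihonen [10]. It has been extended to second order conditions [11], state constraints [13] and induction heating [6], always on a fixed domain. For local elliptic equations, end effects in long cylinders decay exponentially [4], and exponential spatial decay has recently been established for optimal control problems [7, 8]. Algebraic upper bounds are known for linear nonlocal equations in cylinders [17] and for spatially distributed linear-quadratic problems [14]. Our problem is nonlinear and nonmonotone, and our lower bound holds for all admissible controls. The third result is related to nonuniqueness for large targets [5, 15] and to symmetry breaking in optimal insulation [3]. It does not follow from nonuniqueness, since alternating slowly between two-dimensional optima gains nothing per unit length.

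Section 2 fixes the setting, and Section 3 collects auxiliary results. Sections 4 and 5 treat the linearized and the semilinear equation. The three main theorems are proved in Sections 6–8.

## 2. The mathematical setting

We write $x=(\xi,t)\in\mathbb R^2\times\mathbb R$ and assume the following throughout.

**(A1)** $D\subset\mathbb R^2$ is a bounded simply connected Lipschitz domain with boundary $\gamma_0$. The convex domain $D_g\Subset D$ has a piecewise $C^{1,\delta}$ boundary $\gamma_r$, and $D_s=D\setminus\overline{D_g}$. For integers $L\ge8$,
$$\Omega^L=D\times(-L-1,L+1),\qquad \Omega^L_g=D_g\times(-L,L).$$
The faces $D_g\times\{\pm L\}$ are called lids.

**(A2)** $\sigma,\kappa_s,\kappa_g$ are positive constants, $0<\varepsilon_{\min}\le\varepsilon\le1$, and $0<\vartheta\le y_0\le U$.

**(A3)** $\nu>0$, $0\le u_a\le u_b\le U$, and $z\in L^2(D_g)^2$ is identified with $(z,0)$. For $|t|<L$, the functions $\varepsilon,y_0,u_a,u_b$ are fixed functions of $\xi$. Elsewhere they are arbitrary within their bounds.

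Problem (P) on $\Omega^L$ is denoted by $(\mathrm P_L)$, and on $D$ by $(\mathrm P_{2D})$. Two-dimensional quantities carry a bar. We also use the cylinder $\Omega^\infty=D\times\mathbb R$ with cavity $D_g\times\mathbb R$, and we put $\Gamma=\Gamma_r\cup\Gamma_0$, $\gamma=\gamma_r\cup\gamma_0$.

By convexity, the irradiation operator $K$ has the kernels
$$
\omega(x,x')=\frac{[n(x)\cdot(x'-x)][n(x')\cdot(x-x')]}{\pi|x-x'|^4},\qquad
\bar\omega(\xi,\xi')=\frac{[n(\xi)\cdot(\xi'-\xi)][n(\xi')\cdot(\xi-\xi')]}{2|\xi-\xi'|^3}.
$$
They are nonnegative and symmetric, and $K1=1$ [12, Lemma 3.2]. On $\Omega^\infty$ we have $\int\omega\,dt'=\bar\omega$, so two-dimensional solutions are $t$-independent solutions on $\Omega^\infty$. Set
$$
E=\sum_{N\ge0}((1-\varepsilon)K)^N\varepsilon,\qquad E^*=\varepsilon(I-K(1-\varepsilon))^{-1},\qquad H=\varepsilon KE .
$$
Then $G=(I-K)E=\varepsilon-H$. The kernel of $H$ is nonnegative and symmetric, and $H1=\varepsilon$. Hence $G$ is symmetric, positive semidefinite and bounded on every $L^q(\Gamma_r)$, and $G1=0$. The function $R=E(\sigma y^4)$ is the *radiosity*.

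On $\Gamma_0$ we let $G$ denote multiplication by $\varepsilon$. With $a(y,\varphi)=\int\kappa\nabla y\cdot\nabla\varphi$, the state equation reads
$$
a(y,\varphi)+\int_\Gamma G(\sigma|y|^3y)\varphi=\int_{\Omega_s}u\varphi+\int_{\Gamma_0}\varepsilon\sigma y_0^4\varphi .\tag{2.1}
$$
For functions $0<b_-\le b\le b_+$ on $\Gamma$, define
$$
\langle\mathcal L_bv,\varphi\rangle=\langle\mathcal L_b^*\varphi,v\rangle=a(v,\varphi)+\int_\Gamma G(bv)\varphi,\qquad
\langle\mathcal Av,\varphi\rangle=a(v,\varphi)+\int_{\Gamma_0}\varepsilon bv\varphi .
$$

We use the following results of [12, Theorems 4.1–4.3, 5.2 and Section 7], whose proofs apply in two dimensions as well. For bounded $u\ge0$, equation (2.1) has a unique solution $y\in H^1\cap L^\infty$, and $y\ge\vartheta$. Problem (P) has a solution. If $\mathcal L_{4\sigma y^3}$ is invertible, then $u\mapsto y$ is differentiable, and an optimal control satisfies
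$$
\langle\mathcal L^*_{4\sigma y^3}p,\varphi\rangle=\int_{\Omega_g}(\nabla y-z)\cdot\nabla\varphi\quad\forall\varphi,\qquad u=\mathcal P_{[u_a,u_b]}(-p/\nu).\tag{2.2}
$$
The invertibility is contained in Theorem 4.1 below. For fixed domains, see also [6].

**Notation.** Let $\Omega$ be $\Omega^L$ or $\Omega^\infty$, and put $s=2$ or $s=4$, respectively. Set $\langle j\rangle=1+|j|$ and $w_j=\langle j\rangle^{-s}$. Then $w*w\le cw$.

Let $\Omega_j,\Gamma_j$ be the parts of $\Omega,\Gamma$ with $j<t<j+1$, each horizontal face being assigned to one adjacent slab. We write $|v|_j=\|v\|_{H^1(\Omega_j)}$, and $\|v\|_q$ for the $\ell^q$-norm of this sequence. Note that $\|v\|_{L^4(\Gamma_j)}\le c|v|_j$.

Functions on $\Omega_s$ or $\Gamma$ are identified with the functionals they induce. For a functional $F$ and a sequence $f\ge0$, we write $F\prec f$ if
$$|\langle F,\varphi\rangle|\le\sum_jf_j|\varphi|_j\quad\text{for all }\varphi\in H^1(\Omega)\text{ of bounded support}.$$
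Let $\|F\|_{*,q}=\inf\{\|f\|_{\ell^q}:F\prec f\}$. For $q=2$ this is the norm of $H^1(\Omega)^*$. Constants never depend on $L$, and those denoted by $c$ do not depend on $\nu$, $z$ or the controls unless stated otherwise.

## 3. Auxiliary results

### 3.1. The nonlocal radiation operator

**Lemma 3.1.** *Each of $K,E,E^*,H,G$ maps $L^2(\Gamma_j)$ to $L^2(\Gamma_i)$ with norm at most $cw_{i-j}$.*

*Proof.* We have $\omega\le c|t-t'|^{-s}$. For $s=4$ this uses that all normals are horizontal. In a chain of $N$ steps from $x$ to $x'$, one step has axial length at least $|t-t'|/N$. We bound that factor pointwise and integrate the others using symmetry and $K1=1$. Thus the kernel of $K^N$ is at most $cN^{s+1}|t-t'|^{-s}$. Summation with the factors $(1-\varepsilon_{\min})^{N-1}$ settles the case $|i-j|\ge2$. For $|i-j|\le1$, boundedness in $L^2$ suffices. ∎

For $A\in\mathbb N$, let $\eta_k(t)$ be the piecewise linear cutoff that equals $1$ on $[kA,(k+1)A]$ and vanishes outside $[(k-1)A,(k+2)A]$. Given $q\in\{1,2\}$, let $[f]_k$ be the $\ell^q$-norm of a sequence $f$ on the block $kA\le j<(k+1)A$. We write $[v]_k$ when $f_j=|v|_j$.

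**Lemma 3.2.** *If $\mathcal T\in\{\mathcal A,\mathcal L_b,\mathcal L_b^*\}$ and $\|v\|_\infty<\infty$, then*
$$\|\mathcal T(\eta_kv)-\eta_k\mathcal Tv\|_{*,q}\le cA^{-1/2}(w*[v])_k .$$

*Proof.* The local part of the commutator is $\int\kappa\eta_k'(v\,\partial_t\varphi-\varphi\,\partial_tv)$, and $|\eta_k'|\le1/A$. The nonlocal part is at most $c\sum_{i,j}w_{i-j}d_{ij}|v|_j|\varphi|_i$, where $d_{ij}$ is the supremum of $|\eta_k(t)-\eta_k(t')|$ over the two slabs.

Let $j$ lie in block $l$. If $|l-k|\le2$, use $d_{ij}\le(\langle i-j\rangle/A)^{1/2}$ and Young's inequality. If $|l-k|\ge3$, only $3A$ indices $i$ contribute, and they satisfy $|i-j|\ge A\langle l-k\rangle/4$. The corresponding $3A\times A$ matrix has norm at most $cA^{1-s}w_{k-l}$. ∎

Iteration with $w*w\le cw$ shows that bounded nonnegative sequences satisfy
$$
X\le C\,w*f+CA^{-1/2}\,w*X\quad\Longrightarrow\quad X\le 2C\,w*f,\tag{3.1}
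$$
provided $A$ is large in terms of $C$.

### 3.2. Boundedness independent of the length

The next lemma is a weighted form of the truncation argument behind the comparison principle of [10]. Both lemmas of this subsection also hold on $D$.

**Lemma 3.3.** *Let $\|v\|_1<\infty$, $g\in L^1(\Gamma)\cap L^2(\Gamma)$, and $\langle\mathcal L_bv,\varphi\rangle\le\int_\Gamma g\varphi$ for all $\varphi\ge0$. Then $\|v^+\|_{L^1(\Gamma)}\le c\|g\|_{L^1(\Gamma)}$.*

*Proof.* The function $d=\operatorname{dist}(\cdot,\Omega_g)$ is convex and 1-Lipschitz, and the measure $\Delta d$ dominates the surface measure of $\Gamma_r$. Hence $\Phi=C_0-d$ satisfies
$$a(\psi,\Phi)\ge\kappa_s\int_{\Gamma_r}\psi-\kappa_s\int_{\Gamma_0}\psi\qquad\text{for }0\le\psi\in W^{1,1}(\Omega).$$
Choose $C_0$ such that $\varepsilon_{\min}b_-\Phi\ge2\kappa_s$. Test with $\Phi\min(v^+/\tau,1)$ and let $\tau\downarrow0$. Since $1_{\{v>0\}}H(bv)\le H(bv^+)$, we obtain
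$$a(v^+,\Phi)+\int_\Gamma G(bv^+)\Phi\le C_0\|g\|_{L^1(\Gamma)}.$$
The integral over $\Gamma_r$ vanishes because $\Phi$ is constant there. The left-hand side is therefore at least $\kappa_s\int_\Gamma v^+$. ∎

**Lemma 3.4.** *There is $\Theta$, independent of $L$, such that $0\le u\le U$ implies $\vartheta\le y\le\Theta$ and $|y|_j\le c$.*

*Proof.* Let $Y=C_1-Ud^2/(2\kappa_s)$. The function $d^2/2$ is convex and $C^{1,1}$, and its Laplacian is at least $1$ outside $\Omega_g$. Moreover, $Y$ is constant on $\overline{\Omega_g}$. For large $C_1$, the term $\varepsilon\sigma(Y^4-y_0^4)$ dominates the flux of $Y$ on $\Gamma_0$. Then $Y$ is a positive supersolution of (2.1).

Consequently $\mathcal L_b(y-Y)\le0$ with $b=\sigma(y+Y)(y^2+Y^2)$. Lemma 3.3 gives $(y-Y)^+=0$ on $\Gamma$, and testing with $(y-Y)^+$ gives $y\le Y$. All boundary fluxes are now bounded. Testing (2.1) with $\eta^2y$ for a cutoff $\eta(t)$ bounds $|y|_j$. ∎

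## 4. The linearized equation

The operator $\mathcal L_b$ need not be coercive. We derive its stability in $\ell^1$ from Lemma 3.3 and then localize. The decay of the inverse is an analogue of Jaffard's lemma [9], and the use of wide cutoffs follows Sjöstrand [16].

**Theorem 4.1.** *The operator $\mathcal L_b:H^1\to(H^1)^*$ is invertible on $\Omega^L$, $\Omega^\infty$ and $D$, with $\|\mathcal L_b^{-1}\|\le c$. On $\Omega^L$ and $\Omega^\infty$, if $\|v\|_\infty<\infty$, $f$ is bounded, and $\mathcal L_bv\prec f$ or $\mathcal L_b^*v\prec f$, then*
$$|v|_j\le c\,(w*f)_j.\tag{4.1}$$
*The constants depend only on $D,D_g,\kappa_s,\kappa_g,\varepsilon_{\min},b_\pm$.*

*Proof. Step 1.* Let $\mathcal T$ be as in Lemma 3.2. Suppose that, for $q=1$ or $q=2$, we have $\|v\|_q\le c\|\mathcal Tv\|_{*,q}$ for all $v$ of bounded support. Applying this to $\eta_kv$, where $\mathcal Tv\prec f$, gives
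$$[v]\le c\,w*[f]+cA^{-1/2}w*[v].$$
Fix $A$ large. Then (3.1) yields (4.1) for $\mathcal T$. This applies to $\mathcal A$, which is coercive by Poincaré's inequality on each slab.

*Step 2.* Let $v$ have bounded support and $\mathcal L_bv\prec f\in\ell^1$. By Step 1, $v'=\mathcal A^{-1}\mathcal L_bv$ satisfies $\|v'\|_1\le c\|f\|_{\ell^1}$. We have $\mathcal L_b(v-v')=-1_{\Gamma_r}G(bv')$. Lemma 3.3, applied to $\pm(v-v')$, therefore gives $\|v\|_{L^1(\Gamma)}\le c\|f\|_{\ell^1}$.

Next, $\mathcal Av=\mathcal L_bv-1_{\Gamma_r}G(bv)$. Step 1 and Ehrling's lemma on each slab imply
$$\|v\|_1\le c\|f\|_{\ell^1}+c\sum_j\|v\|_{L^2(\Gamma_j)}\le c\|f\|_{\ell^1}+\tfrac12\|v\|_1+c\|v\|_{L^1(\Gamma)}.$$
So Step 1 applies to $\mathcal L_b$ with $q=1$.

*Step 3.* Young's inequality and (4.1) give $\|v\|_2\le c\|\mathcal L_bv\|_{*,2}$, uniformly in $b$. For constant $b$, the operator is coercive. The method of continuity proves invertibility for every $b$. The adjoint is then invertible with the same bound, and Step 1 applies to it with $q=2$.

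On $D$, estimate (4.1) for $t$-independent functions supplies the a priori bound, and the same continuity argument applies. ∎

## 5. The semilinear equation

From now on $w_j=\langle j\rangle^{-4}$. Radiation operators on $\Omega^L$ carry a superscript $L$, and those without it act on $\Omega^\infty$ or $D$. Put
$$\Sigma=\gamma_r\times(-L,L),\qquad \mu_j=\langle j-L\rangle^{-3}+\langle j+L\rangle^{-3}.$$
Then $w*\mu\le c\mu$ and $\sum_j\mu_j\le c$. The effect of the ends is isolated by an exact identity.

**Lemma 5.1.** *Let $f\in L^2(\Gamma_r^L)$ and $\bar f\in L^2(\gamma_r)$ have $L^2$-norm at most $N$ on each slab, and let $e=1_\Sigma(f-\bar f)$. Then*
$$G^Lf-G\bar f=Ge-E^*m\quad\text{on }\Sigma,$$
*where $m$ is a function on $\Gamma_r^\infty$ with $\|m\|_{L^2(\Gamma_j)}\le cN\mu_j$ and*
$$m=K^L(1_{\rm lids}E^Lf)-K(1_{\{|t|>L\}}E\bar f)\quad\text{on }\Sigma.\tag{5.1}$$

*Proof.* Let $r=1_\Sigma(E^Lf-E\bar f)$, and extend (5.1) by $m=-Kr$ off $\Sigma$. The function $\iota=Kr+m$ equals $K^LE^Lf-KE\bar f$ on $\Sigma$ and vanishes elsewhere. Since $E=\varepsilon+(1-\varepsilon)KE$, we have $r=\varepsilon e+(1-\varepsilon)\iota$ on all of $\Gamma^\infty_r$. Thus
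$$(I-K(1-\varepsilon))\iota=K\varepsilon e+m,$$
that is, $\varepsilon\iota=He+E^*m$. The identity follows because $G^Lf-G\bar f=\varepsilon(e-\iota)$ on $\Sigma$.

By Lemma 3.1, $E^Lf$ and $E\bar f$ have norm at most $cN$ on each slab. The kernel between $(\xi,t)\in\Sigma$ and $(\xi',\pm L)$ is
$$\frac{n(\xi)\cdot(\xi'-\xi)\,(L\mp t)}{\pi(|\xi-\xi'|^2+(L\mp t)^2)^2}\le c(L\mp t)^{-3}.\tag{5.2}$$
Together with $\|K^L\|\le1$, this bounds the lid term. The remaining terms are bounded by summing Lemma 3.1 over a half-line. ∎

Let $y$ and $\bar y$ be the states of controls $0\le u,\bar u\le U$ on $\Omega^L$ and $D$, with radiosities $R$ and $\bar R$. Set
$$\delta_j=\|u-\bar u\|_{L^2(D_s\times(j,j+1))}\quad(-L\le j<L),\qquad\delta_j=0\ \text{ otherwise}.$$
Define on $\gamma_r$
$$
M_L(\xi)=\frac{n(\xi)}\pi\cdot\Big[\int_{D_g}(\xi'-\xi)\big(R(\xi',L)+R(\xi',-L)\big)d\xi'-\frac23\int_{\gamma_r}(\xi'-\xi)\,[n(\xi')\cdot(\xi-\xi')]\,\bar R(\xi')\,ds\Big].\tag{5.3}
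$$
The first integral is the radiation of the lids. The second is that of the missing part of the infinite wall. With $\bar b=4\sigma\bar y^3$, let $V_L\in H^1(D)$ solve
$$\mathcal L_{\bar b}V_L=E^*M_L .\tag{5.4}$$

**Theorem 5.2.** *For $-L\le j<L$,*
$$|y-\bar y|_j\le c(w*\delta)_j+c\mu_j .\tag{5.5}$$
*In the central slab,*
$$|y-\bar y-L^{-3}V_L|_0\le c(w*\delta)_0+cL^{-4}.\tag{5.6}$$

*Proof.* Let $\zeta(t)=\min(1,(L-|t|)^+)$. Define on $\Omega^\infty$
$$v=\zeta(y-\bar y),\qquad h=\zeta(u-\bar u),\qquad b=\sigma(2\bar y+v)\big((\bar y+v)^2+\bar y^2\big).$$
Then $bv=\sigma((\bar y+v)^4-\bar y^4)$, $4\sigma\vartheta^3\le b\le4\sigma\Theta^3$, and $|b-\bar b|\le c|v|$. Apply Lemma 5.1 to $\sigma y^4$ and $\sigma\bar y^4$, and put $F_1=\mathcal L_bv-h-E^*m$.

For $\varphi$ supported in $|t|\le L-1$, subtraction of the state equations gives
$$\langle F_1,\varphi\rangle=-\int_{\Gamma_r}G(e-bv)\varphi .$$
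Here $e-bv$ is bounded and supported in $L-1\le|t|\le L$. For $\varphi$ supported in $|t|\ge L-2$, each of the three terms of $F_1$ is $\prec c\mu$, by Lemmas 3.1, 3.4 and 5.1. A partition of unity gives $F_1\prec c\mu$, where $\mu_j$ may be replaced by $L^{-4}$ for $|j|\le L/2$. In particular,
$$\mathcal L_bv=h+F,\qquad F=E^*m+F_1\prec c\mu .\tag{5.7}$$
Theorem 4.1 yields $|v|_j\le c(w*\delta)_j+c\mu_j$ for all $j$. This proves (5.5), the two outermost slabs being covered by Lemma 3.4.

For $|t|\le L/2+1$, insert into (5.1) the kernel (5.2) and the expansion
$$\int_T^\infty(|\xi-\xi'|^2+\tau^2)^{-2}d\tau=\tfrac13T^{-3}+O(T^{-5}).$$
This gives $m=L^{-3}M_L+O(\langle t\rangle L^{-4})$. Hence $F-L^{-3}E^*M_L\prec c\,w*\rho$, where
$$\rho_j=\min(\langle j\rangle,L)L^{-4}+1_{\{|j|>L/2\}}\mu_j,\qquad (w*\rho)_0\le cL^{-4}.$$
Now
$$\mathcal L_b(v-L^{-3}V_L)=h+(F-L^{-3}E^*M_L)-L^{-3}G((b-\bar b)V_L).$$
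Since $\|V_L\|_{H^1(D)}\le c$, we have $\|(b-\bar b)V_L\|_{L^2(\Gamma_j)}\le c|v|_j$. The last term is thus $\prec cL^{-3}(w*\delta+\mu)$. Estimate (4.1) at $j=0$ proves (5.6). ∎

## 6. A lower bound for all controls

The lids enter (5.3) through three real parameters only. To decide whether these can make $M_L$ vanish, introduce the moments
$$\beta=\int_{\gamma_r}n\,\bar R\,ds\in\mathbb R^2,\qquad S=\int_{\gamma_r}\xi\,n^{\top}\bar R\,ds\in\mathbb R^{2\times2}$$
and the condition

**(M)** $\beta\ne0$, or $S$ is not a multiple of the identity.

In a square, (M) holds as soon as two opposite sides have different total radiosity.

**Lemma 6.1.** *Let $D_g$ be a polygon with at least four vertices, and let $\bar y$ satisfy* (M). *Then $\|\nabla V_L\|_{L^2(D_g)}$ is bounded below by a positive constant independent of $L$ and $u$.*

*Proof.* Expanding (5.3) gives
$$M_L=-\frac2{3\pi}\,n\cdot W,\qquad W(\xi)=S\xi-(\beta\cdot\xi)\xi-\mathbf a-\lambda\xi,$$
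with some $\mathbf a\in\mathbb R^2$ and $\lambda\in\mathbb R$. As $(\mathbf a,\lambda)$ ranges over $\mathbb R^3$, the gradients of the solutions $V$ of (5.4) form a finite-dimensional affine subspace of $L^2(D_g)^2$. It suffices to show that this subspace does not contain $0$.

Suppose that $V$ equals a constant $V_0$ on $D_g$. Then $V=V_0P$ in $D_s$, where $P$ is harmonic, $P=1$ on $\gamma_r$, and $\kappa_s\partial_{n_0}P+\varepsilon\bar bP=0$ on $\gamma_0$. The maximum principle gives $1-P>0$ in $D_s$. At a vertex, $D_s$ has an angle $\varpi>\pi$. In polar coordinates $(r,\phi)$ there, Hopf's lemma and comparison bound $1-P$ below by a positive multiple of $r^{\pi/\varpi}\sin(\pi\phi/\varpi)$. So $\partial_nP$ is unbounded. However,
$$\kappa_sV_0\,\partial_nP=-\tfrac2{3\pi}E^*(n\cdot W)-V_0G\bar b$$
is bounded. Therefore $V_0=0$, and the injectivity of $E^*$ gives $n\cdot W=0$ on $\gamma_r$.

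Being tangent to all sides, $W$ vanishes at every vertex $\xi$. This means that $(\xi,1)$ is an eigenvector, with eigenvalue $\beta\cdot\xi$, of
$$\mathbf B=\begin{pmatrix}S-\lambda I&-\mathbf a\\ \beta^\top&0\end{pmatrix}.$$
Four vertices give four eigenvectors, any three of which are linearly independent. Hence $\mathbf B$ is a multiple of the identity, and its last entry shows that $\mathbf B=0$. This contradicts (M). ∎

We measure the deviation from the two-dimensional pair by
$$\mathcal E_L=\|\nabla y-\nabla\bar y\|_{L^2(D_g\times(0,1))}+\sum_j\langle j\rangle^{-4}\delta_j .$$
Changes of the control within a bounded distance of the ends contribute only $O(L^{-4})$ to the sum.

**Theorem 6.2.** *Let $D_g$ be a polygon with at least four vertices, and let $(\bar u,\bar y)$ satisfy* (M). *There are $c_0,c_1,L_0>0$, depending on $\bar u$, such that for all $L\ge L_0$ and all controls $0\le u\le U$ on $\Omega^L$,*
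$$\mathcal E_L\ge c_0L^{-3}.$$
*In particular:*

(i) *If $u=\bar u$ for $|t|<(1-c_1)L$, then $\|\nabla y-\nabla\bar y\|_{L^2(D_g\times(0,1))}\ge\frac12c_0L^{-3}$, whatever the heating of the remaining part.*

(ii) *No sequence of such controls with $L\to\infty$ satisfies $|y-\bar y|_j+\delta_j\le\psi(L-|j|)$ for $-L\le j<L$ with a fixed bounded function $\psi(d)=o(d^{-3})$.*

*Proof.* The main estimate follows from (5.6) and Lemma 6.1. In case (i), with $c_1\le1/2$, the sum in $\mathcal E_L$ is at most $c(c_1L+1)L^{-4}$. This is below $\frac12c_0L^{-3}$ for small $c_1$ and large $L$. In case (ii), splitting the sum at $|j|=L/2$ would give $\mathcal E_L=o(L^{-3})+O(L^{-4})$. ∎

Condition (M) is generic. It also holds at optimal solutions for constant targets, the type of target used in [12], in the following situation.

**Proposition 6.3.** (i) *For every emissivity, $\beta\ne0$ on a dense, relatively open subset of $\{0\le\bar u\le U\}\subset L^\infty(D_s)$.*

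(ii) *Let $\varepsilon=1$ on $\gamma_r$, $y_0=\vartheta$, $u_a=0$, and let $u_b>0$ be constant. Let $z$ be constant with $0<|z|\le\vartheta^3/(6\Theta^2c_P)$, where $c_P$ is the Poincaré constant of $D_g$. Then $\beta\ne0$ for every solution of $(\mathrm P_{2D})$ and every $\nu>0$.*

*Proof.* (i) The derivative of $\bar u\mapsto\beta_1$ is $h\mapsto\int_{D_s}hp$, where $\mathcal L^*_{\bar b}p=\bar bE^*n_1$. If it vanished, $p$ would vanish in $D_s$, and then in $D_g$, where it is harmonic. This would force $E^*n_1=0$, which is false. So the continuous function $\beta_1$ does not vanish identically on any open set.

(ii) Suppose first that $\bar u=0$ is optimal. Then $\bar y=\vartheta$, and (2.2) gives $p\ge0$ in $D_s$. Testing with $1$ gives $\int_{\gamma_0}\varepsilon p=0$, so $p=0$ on $\gamma_0$. The extension of $p$ by zero is then harmonic outside $\overline{D_g}$, whence $p=0$ in $D_s$. Testing with $p$ gives $p=0$ in $D$, and testing with $z\cdot\xi$ gives $z=0$, a contradiction.

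An optimal pair therefore has $J<J(\vartheta,0)$, which implies $\int_{D_g}z\cdot\nabla\bar y>\frac12\|\nabla\bar y\|^2_{L^2(D_g)}$. Since $\bar R=\sigma\bar y^4$, we may apply the divergence theorem and split $\bar y^3$ into its mean and the remainder:
$$-\frac{\beta\cdot z}{4\sigma}=\int_{D_g}\bar y^3\,z\cdot\nabla\bar y>\Big(\frac{\vartheta^3}2-3\Theta^2c_P|z|\Big)\|\nabla\bar y\|_{L^2(D_g)}^2\ge0 .\qquad∎$$

We have not verified (M) for the particular numerical data of [12]. It can be checked from a computed two-dimensional radiosity.

## 7. Convergence of optimal solutions

The following smallness condition is similar in spirit to the global optimality criterion of [2].

**Theorem 7.1.** *There is $c_2>0$, independent of $L,\nu,z$, with the following property. Let $(u,y,p)$ and $(\bar u,\bar y,\bar p)$ satisfy* (2.1), (2.2) *on $\Omega^L$ and $D$, and assume*
$$\varrho:=\|\nabla\bar y-z\|_{L^2(D_g)}+\max_j\|\nabla y-z\|_{L^2(\Omega_j\cap\Omega_g^L)}\le c_2\nu.\tag{7.1}$$
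*Then, with $C$ depending on $\nu$ but not on $L$,*
$$|y-\bar y|_j+|p-\bar p|_j+\delta_j\le C\mu_j\qquad(-L\le j<L).$$
*Condition* (7.1) *holds automatically for $\nu\ge\nu_0:=c(1+\|z\|_{L^2(D_g)})$.*

*Proof.* The last assertion follows from Lemma 3.4. Theorem 4.1 on $\Omega^L$ and $D$ gives $|p|_j+\|\bar p\|_{H^1(D)}\le c\varrho$.

Take $v,h,b$ from (5.7) and put $\tilde p=\zeta(p-\bar p)$. For $|t|<L-1$, write
$$4\sigma y^3G^Lp-\bar bG\bar p=b(G^Lp-G\bar p)+\chi v,\qquad|\chi|\le c(|G^Lp|+|G\bar p|),$$
and set $\chi=0$ elsewhere. By Lemma 3.1, $\|\chi\|_{L^2(\Gamma_j)}\le c\varrho$. Subtract the adjoint equations and apply Lemma 5.1 to $p,\bar p$. The partition of unity used for (5.7) gives
$$\langle\mathcal L_b^*\tilde p,\varphi\rangle=\int_{\Omega_g}\nabla v\cdot\nabla\varphi-\int_\Gamma\chi v\varphi+\langle F^*,\varphi\rangle,\qquad F^*\prec C\mu .\tag{7.2}$$
The projection formula implies $\nu h^2\le-\tilde ph$ pointwise.

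Let $(v_k,p_k,h_k)=\eta_k(v,\tilde p,h)$. By Lemma 3.2 with $q=2$, these functions satisfy (5.7) and (7.2) with $F,F^*$ replaced by functionals of norm at most
$$e_k=C(w*[\mu])_k+CA^{-1/2}\big(w*([v]+[\tilde p])\big)_k .$$
The commutator of the gradient term in (7.2) is local and is estimated as in that lemma. Theorem 4.1 yields
$$\|v_k\|_2\le c\|h_k\|_{L^2}+ce_k,\qquad\|p_k\|_2\le C\|v_k\|_2+ce_k .$$
Testing the two equations with $p_k$ and $v_k$, we find
$$
\begin{aligned}
\nu\|h_k\|_{L^2}^2\le-\int h_kp_k&\le\int_\Gamma\chi v_k^2+e_k(\|v_k\|_2+\|p_k\|_2)\\
&\le c\varrho\|h_k\|_{L^2}^2+Ce_k\|h_k\|_{L^2}+Ce_k^2 .
\end{aligned}
$$
Choose $c_2$ such that $c\varrho\le\nu/2$. Then $\|h_k\|_{L^2}+[v]_k+[\tilde p]_k\le Ce_k$. Now fix $A$ large, depending on $\nu$, and apply (3.1) and $w*\mu\le c\mu$. In the two outermost slabs the assertion follows from boundedness. ∎

Together with Theorem 6.2, this determines the exact order.

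**Corollary 7.2.** *Let $D_g$ be a polygon with at least four vertices, let the data be as in Proposition* 6.3(ii), *and let $\nu\ge\nu_0$. Fix a solution of $(\mathrm P_{2D})$. For large $L$, every solution of $(\mathrm P_L)$ satisfies $c_0L^{-3}\le\mathcal E_L\le CL^{-3}$.*

## 8. An example without convergence

Condition (7.1) cannot simply be dropped.

**Theorem 8.1.** *Let $D_g$ be a convex polygon, $\varepsilon\equiv1$, $y_0\equiv\vartheta$, $u_a\equiv0$ and $\nu>0$. There are $t$-independent $u_b\in L^\infty(D_s)$ and $z\in L^2(D_g)^2$ such that*
$$\limsup_{L\to\infty}\frac{\min(\mathrm P_L)}{2L}<\min(\mathrm P_{2D}).$$
*Moreover, solutions $u_L$ of $(\mathrm P_L)$ satisfy*
$$\liminf_{L\to\infty}\ \inf_{0\le\bar u\le u_b}\frac1{2L}\|u_L-\bar u\|^2_{L^2(D_s\times(-L,L))}>0 .$$

We use a thin heating wire and a target that does not detect constant heating of the wire up to second order, but does detect modulated heating.

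### 8.1. Construction of the target

Let $\xi_*$ be an interior point of a side, $\ell(\xi)=-n(\xi_*)\cdot(\xi-\xi_*)$, and $\xi_0=\xi_*-d_0n(\xi_*)$. Choose $d_0>0$ so small that $B=B(\xi_0,3d_0)$ lies in $D$ and $B\cap D_g=B\cap\{\ell<0\}$. For $r\le d_0/2$, put $\chi_r=(\pi r^2)^{-1}1_{B(\xi_0,r)}$. Let $b_0=4\sigma\vartheta^3$.

For $k\ge0$, integration in $t$ gives $K(f(\xi)\cos kt)=(K_kf)\cos kt$, where $K_k$ has the kernel $\bar\omega\,(1+k|\xi-\xi'|)e^{-k|\xi-\xi'|}$. The form
$$a_k(v,\varphi)=\int_D\kappa(\nabla v\cdot\nabla\varphi+k^2v\varphi)+b_0\int_\gamma v\varphi-b_0\int_{\gamma_r}(K_kv)\varphi$$
is symmetric and coercive. Let $v_{k,r}$ solve $a_k(v_{k,r},\varphi)=\int\chi_r\varphi$ for all $\varphi$. Then $\mathcal L_{b_0}(v_{k,r}\cos kt)=\chi_r\cos kt$ on $\Omega^\infty$.

For $g\in L^2(\gamma)$, the solution of $a_k(\varphi_g,\cdot)=\int_\gamma g\,\cdot$ satisfies $\Delta\varphi_g=k^2\varphi_g$ in $D_s$. The mean value formula gives $\int\chi_r\varphi_g=\Lambda(kr)\varphi_g(\xi_0)$, with $\Lambda\ge1$ and $\Lambda(0)=1$. By duality,
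$$v_{k,r}=\Lambda(kr)\,v_k\quad\text{on }\gamma,$$
where $v_k\in H^{1/2}(\gamma)$ does not depend on $r$. Likewise, the interior gradient estimate for $\varphi_g$ shows that, for $\bar u\ge0$ supported in $B(\xi_0,r)$,
$$\Big\|\mathcal L_{b_0}^{-1}\bar u-v_0\int\bar u\Big\|_{L^2(\gamma)}\le cr\int\bar u .\tag{8.1}$$

**Lemma 8.2.** *As $k\to\infty$, the measures $v_k^2\,ds/\|v_k\|^2_{L^2(\gamma)}$ converge weakly to the Dirac measure at $\xi_*$.*

*Proof.* We use Agmon's weighted estimate [1]. Let $v=v_{k,1/k}$. Fix $d_1\in(d_0,2d_0)$ and $\tau\in(d_0/d_1,1)$. Constants may depend on both. Put $\psi=e^{\tau k|\xi-\xi_0|}$ and $W=\psi v$. The kernel of $\psi K_k\psi^{-1}$ is at most $\bar\omega/(1-\tau)$. Testing with $\psi^2v$ therefore gives
$$\int_D\kappa\big(|\nabla W|^2+(1-\tau^2)k^2W^2\big)\le c\|W\|^2_{L^2(\gamma_r)}+ck\|W\|_{L^2(D)} .$$
For large $k$, the boundary term can be absorbed, so $\|W\|_{H^1(D)}\le c$. With $B_1=B(\xi_0,d_1)$, it follows that
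$$\|v\|_{H^1(D\setminus B_1)}+\|v\|_{L^2(\gamma\setminus B_1)}\le cke^{-\tau d_1k}.\tag{8.2}$$

The function $f=e^{-k|\ell|}$ satisfies
$$\int\kappa(\nabla f\cdot\nabla\varphi+k^2f\varphi)=(\kappa_s+\kappa_g)k\int_{\gamma_r}\varphi$$
for $\varphi$ supported in $B$. Take $\eta\in C_c^\infty(B)$ with $\eta=1$ on $B_1$. Test the equation of $v$ with $\eta f$ and that of $f$ with $\eta v$. The two volume integrals differ by $\int\kappa\nabla\eta\cdot(f\nabla v-v\nabla f)$. By (8.2),
$$e^{-kd_0-1}\le\int\chi_{1/k}\,\eta f\le ck\|v\|_{L^2(\gamma)}+ck^2e^{-\tau d_1k}.$$
Since $\tau d_1>d_0$, we conclude that $\|v\|_{L^2(\gamma\setminus B_1)}/\|v\|_{L^2(\gamma)}\to0$. Finally, $\gamma\cap B_1$ shrinks to $\xi_*$ as $d_1\downarrow d_0$. ∎

Define $Q_k(p)=\int_\gamma v_k^2\,Gp$.

**Lemma 8.3.** *There are $k>0$, $z_0\in L^2(D_g)^2$, and $p\in H^1(D)$, bounded on $\gamma$, such that*
$$a_0(p,\varphi)=\int_{D_g}z_0\cdot\nabla\varphi\quad\forall\varphi,\qquad p(\xi_0)=Q_0(p)=0,\qquad Q_k(p)=-1 .$$

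*Proof.* Let $X$ be the space of all $p\in H^1(D)$ that are bounded on $\gamma$, continuous on $\gamma_r$, and satisfy $a_0(p,\varphi)=0$ whenever $\varphi$ is constant on $D_g$. Each $p\in X$ is harmonic in $D_s$. By extension and Poincaré's inequality, $a_0(p,\varphi)$ is bounded by a multiple of $\|\nabla\varphi\|_{L^2(D_g)}$. Hence each $p\in X$ has an associated $z_0$.

Suppose the assertion is false. Then every $Q_k$, restricted to $X$, lies in the span of $Q_0$ and $p\mapsto p(\xi_0)$. This span is closed under pointwise limits, and its elements are bounded in the $H^1$-norm.

For $\xi$ near $\xi_*$, the kernel $\bar\omega(\xi,\cdot)$ is bounded and depends continuously on $\xi$. So $Gp$ is continuous at $\xi_*$, and $|(Kp)(\xi_*)|\le c\|p\|_{H^1}$. By Lemma 8.2, the functional $p\mapsto(Gp)(\xi_*)$ lies in the span. It follows that
$$|p(\xi_*)|\le c\|p\|_{H^1(D)}\qquad\text{for all }p\in X.\tag{8.3}$$

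For Lipschitz $g$, let $p_g$ equal $g$ on $D_g$ and satisfy $a_0(p_g,\varphi)=0$ for all $\varphi$ vanishing on $D_g$. Then $\|p_g\|_{H^1}\le c\|g\|_{H^1}$, and $p_g$ is bounded by the maximum principle. Since $a_0(p_1,1)=a_0(p_1,p_1)>0$, we have
$$p_g-\frac{a_0(p_g,1)}{a_0(p_1,1)}\,p_1\in X .$$
Points in the plane have zero capacity, so we can keep $g(\xi_*)=1$ while $\|g\|_{H^1}\to0$. This contradicts (8.3). ∎

### 8.2. Proof of Theorem 8.1

Fix $k,z_0,p$ from Lemma 8.3. For small $\alpha>0$, put $r=\alpha^2$ and $u_b=\alpha\chi_r$. Constants depend on $\alpha$ only where indicated.

*Step 1: uniform bounds.* Let $g$ be the radial solution of $-\kappa_s\Delta g=\alpha(\chi_r-\chi_{d_0/2})$ that vanishes outside $B(\xi_0,d_0/2)$. Then $0\le g\le c\alpha|\log\alpha|$. Add $g$ to the supersolution of Lemma 3.4 for the source bound $\sup\chi_{d_0/2}$. The sum is a supersolution for every $0\le u\le u_b$. So $\Theta$ and the constants of Theorem 4.1 can be chosen independently of $\alpha$.

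Moreover, $\|u_b\|_{L^{16/15}(D)}\le c\alpha^{3/4}$ and $H^1(D)\subset L^{16}(D)$. Hence $u\prec c\alpha^{3/4}$.

*Step 2: modulated heating.* Let
$$u=\tfrac\alpha2(1+\cos kt)\chi_r,\qquad v^{(1)}=\tfrac\alpha2(v_{0,r}+v_{k,r}\cos kt).$$
The restriction of $u$ to $\Omega^L$ is admissible, and $\mathcal L_{b_0}v^{(1)}=u$ on $\Omega^\infty$. Apply (5.7) with $\bar u=0$ and $\bar y=\vartheta$. For $v=\zeta(y-\vartheta)$, we obtain $|v|_j\le c\alpha^{3/4}+C_\alpha\mu_j$ and
$$\mathcal L_{b_0}v=\zeta u-GN+F,\qquad N=6\sigma\vartheta^2v^2+O(|v|^3),\qquad F\prec C_\alpha\mu .\tag{8.4}$$
We have $\|N\|_{L^2(\Gamma_j)}\le c|v|_j^2$, and $(1-\zeta)u$ is supported in $|t|\ge L-1$. Theorem 4.1 thus gives
$$|v^{(1)}|_j\le c\alpha^{3/4},\qquad|v-v^{(1)}|_j\le c\alpha^{3/2}+C_\alpha\mu_j\qquad(-L\le j<L).$$

All terms in (8.4) are dominated by summable sequences, so we may test with $p(\xi)$. The mean value property gives $\int\zeta up=0$. Since $Gp$ is bounded,
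$$\int_{\Omega_g^L}z_0\cdot\nabla y=-6\sigma\vartheta^2\int_{\gamma\times(-L,L)}(v^{(1)})^2\,Gp+O(L\alpha^{9/4})+O_\alpha(1).$$
Using $Q_0(p)=0$, $Q_k(p)=-1$ and $\Lambda\ge1$, we conclude that
$$\liminf_{L\to\infty}\frac1{2L}\int_{\Omega_g^L}z_0\cdot\nabla y\ge\tfrac34\sigma\vartheta^2\alpha^2-c\alpha^{9/4}.\tag{8.5}$$

*Step 3: two-dimensional heating.* For any $0\le\bar u\le u_b$, the same expansion on $D$ has no end terms and gives
$$\int_{D_g}z_0\cdot\nabla\bar y=\int\bar up-6\sigma\vartheta^2\int_\gamma(\mathcal L_{b_0}^{-1}\bar u)^2\,Gp+O(\alpha^{9/4}).$$
The first term is $O(\alpha r)$ because $p(\xi_0)=0$. The second is $O(\alpha^2r)$ by (8.1) and $Q_0(p)=0$. Therefore
$$\sup_{0\le\bar u\le u_b}\int_{D_g}z_0\cdot\nabla\bar y\le c\alpha^{9/4}.\tag{8.6}$$

*Step 4: conclusion.* Fix $\alpha$ so small that the right-hand side of (8.5) exceeds that of (8.6) by some $g_0>0$. For $z=Tz_0$,
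$$J=\tfrac12\int_{\Omega_g}|\nabla y|^2+\tfrac\nu2\int_{\Omega_s}u^2-T\int_{\Omega_g}z_0\cdot\nabla y+\tfrac{T^2}2\int_{\Omega_g}|z_0|^2 .$$
For the control of Step 2, the first two terms together are at most $2LC_{\alpha,\nu}$. In two dimensions they are nonnegative. The last term is the same per unit length in both problems. Hence
$$\limsup_{L\to\infty}\frac{\min(\mathrm P_L)}{2L}-\min(\mathrm P_{2D})\le C_{\alpha,\nu}-Tg_0,$$
which is negative for large $T$.

Finally, suppose that along a subsequence there are admissible $\bar u_L$ with $\sum_j\delta_j^2=o(L)$. Then (5.5) gives $\sum_{-L\le j<L}|y_L-\bar y_L|_j^2=o(L)$. It follows that $\min(\mathrm P_L)/(2L)\ge\min(\mathrm P_{2D})-o(1)$ along this subsequence, a contradiction. ∎
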